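# Local Kemenization Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local Kemenization, due to Dwork, Kumar, Naor and Sivakumar, repairs an initial ranking $\mu$ so that it satisfies the extended Condorcet criterion for a collection of partial lists. Their central theorem says that the local Kemenization always exists and is unique. We prove this theorem, without induction, by identifying the object: when the alternatives are numbered in the order of $\mu$, *the local Kemenization is the lexicographically last list consistent with $\mu$*.

We also give a short proof that exact Kemeny aggregation is NP-hard for every fixed number $k\ge 3$ of full lists. For odd $k$ it simplifies the recent proofs of Peters and of Madarasi. For even $k$ it is a compact verification of the original reduction.

## 1 Introduction

Rank aggregation asks for one ordering of a set of alternatives that fairly represents several given orderings. Kemeny's answer is to minimize the number of pairwise disagreements, and computing it is NP-hard [2]. Dwork, Kumar, Naor and Sivakumar [6] therefore proposed to start from any aggregation $\mu$ and improve it locally, overruling $\mu$ on a pair only when a majority asks for the change.

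**K-distance.** A *partial list* orders some of the alternatives, and a *full list* orders all of them. The distance $K(\pi,\tau)$ counts the pairs that occur in both lists and are ordered differently by them.

**SK, Kemeny optimal.** Given partial lists $\tau_1,\dots,\tau_k$ and a full list $\pi$, put $SK(\pi)=\sum_i K(\pi,\tau_i)$. A full list that minimizes $SK$ is *Kemeny optimal*.

**Majorities.** We say that $x$ *beats* $y$, written $x\succ y$, if more of the $\tau_i$ rank $x$ above $y$ than rank $y$ above $x$. This relation is asymmetric. It may have cycles, and a pair may be tied.

The main results of [6] are in its Section 2. They culminate in its Theorem 7, the existence and uniqueness of the local Kemenization. The proof there, the only one we know, is an induction on the number of alternatives. It uses a lemma that consistency survives projection, specifies a rule for inserting the last alternative, and argues that the rule is both correct and forced. Our proof needs no induction, projection lemma or insertion rule. It compares two lists lexicographically, once for existence and once for uniqueness, and it yields a closed description of the answer.

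The closest work we know is that of Curello and Sinander [5] on agenda setting in tournaments. In the absence of ties, their "efficient" rankings are the consistent lists of [6], and their insertion sort is a mirror image of the procedure in [6]. They characterize insertion sort by a lexicographic property of *strategies*, compared across all tournaments, and they give an equivalent recursive selection procedure. Our statement compares *lists*, read as words, for one fixed majority relation with ties allowed.

The other well-known result of [6], its Theorem 14, is the NP-hardness of Kemeny aggregation for every even $k\ge4$. Biedl, Brandenburg and Deng [3] corrected an error in the proof. Bachmeier et al. [1] explained it in terms of star forests and added all odd $k\ge7$. The case $k=3$, and with it $k=5$, was settled in 2026 by Peters [9] and independently by Madarasi [8]. Both reduce from Max-Cut, using a six-block vertex gadget whose optimal orders must be classified.

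**Summary of Results and Outline of the Paper.** Section 2 proves Theorem 7 of [6] in full, for arbitrary partial lists. Appendix A proves hardness for every fixed $k\ge3$, assuming only the NP-completeness of Vertex Cover and Feedback Arc Set [7]. For three lists we keep the layout of [8, 9] but reduce from Vertex Cover, which permits a gadget of two triangles and needs no classification of optimal orders. For four lists the reduction is that of [6], as corrected in [3], and we claim no new idea.

## 2 Local Kemenization and Lexicographic Order

Fix partial lists $\tau_1,\dots,\tau_k$ and a full list $\mu$ on $n$ alternatives.

**Convention.** We name the alternatives so that $\mu=(1,2,\dots,n)$. Lists are written from top to bottom, and $\pi|_\ell$ denotes the projection of $\pi$ onto $\{1,\dots,\ell\}$.

The following three notions are from [6].

**Definition 1** *A full list $\pi$ is*

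- locally Kemeny optimal *if no transposition of two adjacent entries decreases $SK(\pi)$;*
- consistent *if, whenever $\pi$ ranks $x$ above $y$, either $x<y$ or $x\succ y$;*
- *a* local Kemenization *of $\mu$ if it is consistent and, for every $\ell$, the list $\pi|_\ell$ is locally Kemeny optimal for the projections of the $\tau_i$ onto $\{1,\dots,\ell\}$.*

An adjacent transposition changes the order of just one pair, and projection does not change the votes on the pairs that remain. So the condition on $\pi|_\ell$ says exactly this:

> No entry of $\pi|_\ell$ beats the entry immediately above it.

As usual, one list is *lexicographically later* than another if it has the larger entry at the first position where they differ.

**Theorem 2** *For any partial lists $\tau_1,\dots,\tau_k$ and any full list $\mu$, there is exactly one local Kemenization of $\mu$. It is the lexicographically last consistent list.*

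**Proof:** Since $\mu$ is consistent, there is a lexicographically last consistent list $\sigma$.

*The list $\sigma$ is a local Kemenization.* Suppose that in some $\sigma|_\ell$ an entry $x$ beats the entry $y$ immediately above it. Then $y\not\succ x$, so $y<x$ by consistency. In $\sigma$, move $x$ to just above $y$. It passes only $y$, which it beats, and entries larger than $\ell$, hence larger than $x$. The new list is therefore consistent. It is also lexicographically later than $\sigma$, a contradiction.

*No other consistent list $\pi$ is one.* At the first position where they differ, $\sigma$ has some $x$ and $\pi$ has some $y<x$. Then $y$ is above $x$ in $\pi|_x$, so some entry $z$ is immediately above $x$ in $\pi|_x$. This $z$ is $y$ or lies below $y$, so it is not in the common prefix of $\pi$ and $\sigma$. Hence $\sigma$ ranks $x$ above $z$. Since $z<x$, the consistency of $\sigma$ gives $x\succ z$. Thus $\pi|_x$ is not locally Kemeny optimal. $\Box$

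**Example 1:** Take the lists $(2,1)$, $(3,2)$, $(1,3)$. The consistent lists, in lexicographic order, are $(1,2,3)$, $(1,3,2)$ and $(2,1,3)$. The last two are both locally Kemeny optimal, but only the last stays so on projection to $\{1,2\}$.

The theorem also tells us how to produce the answer from the top down.

**Corollary 3** *The local Kemenization is obtained by repeatedly outputting, and removing, the largest remaining alternative that beats all smaller remaining alternatives. This takes $O(kn^2)$ time. The result satisfies the extended Condorcet criterion: if the alternatives are partitioned into $T$ and $U$, and every member of $T$ beats every member of $U$, then all of $T$ is ranked above all of $U$.*

**Proof:** A list is consistent exactly when each entry beats all smaller entries below it. The smallest remaining alternative is always eligible, so the procedure never gets stuck. Choosing the largest eligible one at each step gives the lexicographically last consistent list.

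The relation $\succ$ can be tabulated in $O(kn^2)$ time. For each $x$, maintain the number of smaller remaining alternatives that $x$ fails to beat. Each step then takes $O(n)$ time.

Finally, if a member of $U$ were above a member of $T$, then some member of $U$ would be immediately above some member of $T$. This contradicts local optimality. $\Box$

The running time matches the worst-case bound proved for local Kemenization in [6]. The $O(kn\log n)$ bound announced in the outline of [6] is proved there only for finding some locally Kemeny optimal list, without reference to $\mu$. It is not part of their Theorem 7, and we do not claim it for local Kemenization.

## 3 Conclusions and open questions

The $n$ local optimality conditions that define local Kemenization amount to a single extremal condition. Existence and uniqueness hold because a nonempty finite set of words has exactly one last element.

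Two questions remain. Can the lexicographically last consistent list be found in $O(n\log n)$ time for every fixed $k$? And is there one simple reduction that proves hardness for both three and four lists?

## References

[1] G. Bachmeier, F. Brandt, C. Geist, P. Harrenstein, K. Kardel, D. Peters, and H. G. Seedig. $k$-Majority digraphs and the hardness of voting with a constant number of voters. *JCSS*, 105:130–157, 2019. arXiv:1704.06304.

[2] J. J. Bartholdi, C. A. Tovey, and M. A. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6(2):157–165, 1989.

[3] T. Biedl, F. J. Brandenburg, and X. Deng. On the complexity of crossings in permutations. *Discrete Mathematics*, 309(7):1813–1823, 2009.

[4] V. Conitzer. Computing Slater rankings using similarities among candidates. *Proc. AAAI*, 2006.

[5] G. Curello and L. Sinander. Agenda-manipulation in ranking. arXiv:2001.11341, version of July 2020.

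[6] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation revisited. *Manuscript*.

[7] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

[8] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[9] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

## A Complexity of Kemeny optimal

**Theorem 4** *For every fixed $k\ge3$, it is NP-complete to decide, given $k$ full lists and an integer $L$, whether some full list $\pi$ has $SK(\pi)\le L$. Hence computing a Kemeny optimal list is NP-hard. For $k=3$ this holds even if no pair is ordered the same way by all three lists.*

Membership in NP is clear. Adding a list together with its reversal increases $SK(\pi)$ by the number of pairs, for every $\pi$. So it suffices to prove hardness for $k=4$ and $k=3$.

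### A.1 Four lists

This is the reduction of [6, 3]; see also [1]. Let $G=(V,E)$ be a loopless digraph with $V=\{1,\dots,n\}$ and $m$ edges. Let $\mathrm{fas}(G)$ be the least number of backward edges in an ordering of $V$. Deciding whether $\mathrm{fas}(G)\le t$ is NP-complete [7].

**Proof** (of Theorem 4 for $k=4$)**:** The alternatives are $V\cup E$. Let $O_v$ and $I_v$ list the edges leaving and entering $v$, and let $R$ denote reversal. Put

$$
\begin{aligned}
\tau_1&=1,O_1,\ \dots,\ n,O_n, &\qquad \tau_2&=n,O_n^R,\ \dots,\ 1,O_1^R,\\
\tau_3&=I_1,1,\ \dots,\ I_n,n, &\qquad \tau_4&=I_n^R,n,\ \dots,\ I_1^R,1.
\end{aligned}
$$

The lists $\tau_1,\tau_2$ agree only in ranking each edge below its tail. The lists $\tau_3,\tau_4$ agree only in ranking each edge above its head. Writing $[\cdot]$ for the indicator of a statement about $\pi$, we get

$$SK(\pi)=2\binom{n+m}{2}-2m+2\sum_{e=(u,v)}\big([e\text{ above }u]+[v\text{ above }e]\big).$$

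Each summand is at least $[v\text{ above }u]$. For any ordering of $V$, equality holds throughout if each vertex $u$ is directly followed by $O_u$. So $\min SK=2\binom{n+m}{2}-2m+2\,\mathrm{fas}(G)$. $\Box$

### A.2 Three lists

The layout comes from [8, 9]. Heavy vertex gadgets run forward in two lists and backward in the third, and a light edge alternative is inserted at the two endpoints and at their midpoint. Madarasi also uses a single alternative per edge and slightly unequal weights. What we change is the source problem and the gadget. A vertex cover needs only a cheap state and a useful state, so two inequalities (Lemma 6) replace the classification of optimal orders.

Call three full lists *split* if they are unanimous on no pair. Give each alternative $x$ a positive integer weight $w(x)$. A full list $\pi$ *violates* $x\succ y$ if it ranks $y$ above $x$. The *cost* of $\pi$ is the sum of $w(x)w(y)$ over the pairs it violates.

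Weights can be simulated by copies [4]. The averaging argument below is sketched in [9].

**Lemma 5** *In three split lists, replace each $x$ by $w(x)$ consecutive copies, ordered one way in $\tau_1,\tau_2$ and the opposite way in $\tau_3$. The new lists are split, and their minimum $SK$ is $\binom{\sum_x w(x)}{2}$ plus the minimum cost for the original lists.*

**Proof:** The new lists are plainly split, so each pair contributes $1$ to $SK$, and one more if it is violated. Expanding a list of cost $c$, with copies ordered as in $\tau_1$, gives exactly $c$ violated pairs.

Conversely, take a list of the copies with $c$ violated pairs. Keep one copy of each alternative, independently and uniformly at random. A violated pair of copies of distinct $x,y$ survives with probability $1/(w(x)w(y))$, and then costs $w(x)w(y)$. So the expected cost is at most $c$. $\Box$

**The construction.** Let $G$ be a simple graph on $\{1,\dots,n\}$ with $m\ge1$ edges, and let $\mathrm{vc}(G)$ be the least size of a vertex cover. Deciding whether $\mathrm{vc}(G)\le t$ is NP-complete [7]. By doubling the labels and adding isolated vertices, we may assume that all endpoints of edges are even. Put

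$$M=20m^2n,\qquad N=2M-1.$$

Vertex $i$ has a *gadget* of four alternatives: $a_i,d_i$ of weight $M$, and $b_i,c_i$ of weight $N$. Each edge $e=\{u,v\}$, with $u<v$, is an alternative of weight $2$. Write $h=(u+v)/2$ for its midpoint. The lists are:

| list | order of gadgets | order inside each gadget | $e$ goes between |
|---|---|---|---|
| $\tau_1$ | $1,\dots,n$ | $a\,d\,b\,c$ | $a_u$ and $d_u$ |
| $\tau_2$ | $1,\dots,n$ | $b\,c\,a\,d$ | $a_v$ and $d_v$ |
| $\tau_3$ | $n,\dots,1$ | $c\,d\,a\,b$ | $d_h$ and $a_h$ |

Edges that share a slot are ordered arbitrarily.

Each gadget beats all later gadgets. Inside a gadget we have $a\succ d$ and the two triangles

$$a\succ b\succ c\succ a,\qquad d\succ b\succ c\succ d.$$

The members of gadget $i$ that beat $e$ are as follows, and $e$ beats the others.

| $i<u$ | $i=u$ | $u<i<h$ | $i=h$ | $h<i<v$ | $i=v$ | $i>v$ |
|---|---|---|---|---|---|---|
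| all | $a$ | none | $c,d$ | all | $a,b,c$ | none |

At $i=u,h,v$, the list that places $e$ in gadget $i$ decides, because the other two disagree.

All the comparisons so far are two against one. If both $\tau_1$ and $\tau_2$ rank an edge $\{u,v\}$ above another edge $\{u',v'\}$, then $u\le u'$ and $v\le v'$. The first edge then has the smaller midpoint, so $\tau_3$ disagrees. Hence the lists are split.

Call a gadget *open* in $\pi$ if, among its four members, $a$ is first or $d$ is last.

**Lemma 6** *The pairs inside a gadget cost at least $N^2$, and the order $c\,a\,d\,b$ attains this. If the gadget is open they cost at least $N^2+N$, and the order $a\,b\,c\,d$ attains this.*

**Proof:** Both triangles contain a violated pair. So either $b\succ c$ is violated, at cost $N^2$, or two other pairs are, at cost $2MN=N^2+N$.

If $a$ is first, then $c\succ a$ is violated in addition to a pair of the triangle $dbc$. If $d$ is last, then $d\succ b$ is violated in addition to a pair of the triangle $abc$. Either way the cost is at least $2MN$.

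Finally, $c\,a\,d\,b$ violates only $b\succ c$, and $a\,b\,c\,d$ violates only $c\succ a$ and $d\succ b$. $\Box$

Let $C_e$ be twice the total weight of the members of gadgets $u,\dots,n$ that beat $e$.

**Lemma 7** *Suppose the gadgets are ranked one after another in the order $1,\dots,n$, with any internal orders. Over all positions of $e=\{u,v\}$, the least cost of the pairs between $e$ and gadget members is $C_e-2M$ if $a_u$ is first in its gadget or $d_v$ is last in its gadget. Otherwise it is $C_e$.*

**Proof:** Just above gadget $u$ the cost is $C_e$. Moving $e$ down past $x$ subtracts $2w(x)$ if $x\succ e$, and adds $2w(x)$ otherwise. Crossing gadget $u$ adds $4N$, crossing gadget $h$ adds $0$, and crossing gadget $v$ subtracts $4N$. The gadgets between $u$ and $h$ add exactly what the equally many gadgets between $h$ and $v$ subtract. So the cost just below gadget $v$ is again $C_e$.

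Positions further out cost more. Positions between gadgets $u$ and $v$ cost at least $C_e+4N-2(M+N)\ge C_e$, since the only dip below $C_e+4N$ can come from passing $c_h$ and $d_h$.

Inside gadget $u$, passing $a_u$ saves $2M$ and passing any other member adds at least $2M$. So the cost falls below $C_e$ exactly when $a_u$ alone has been passed, and it is then $C_e-2M$. Moving up through gadget $v$, the same holds with $d_v$ in place of $a_u$. $\Box$

**Proof** (of Theorem 4 for $k=3$)**:** Let $B=nN^2+\sum_e(C_e-2M)$, and let $c^*$ be the minimum cost. We show that

$$B+N\cdot\mathrm{vc}(G)\ \le\ c^*\ <\ B+N\cdot(\mathrm{vc}(G)+1).$$

Note that the pairs of edges always cost less than $2m^2<N$ in total.

For the upper bound, rank the gadgets in the order $1,\dots,n$. Use $a\,b\,c\,d$ on a minimum vertex cover and $c\,a\,d\,b$ elsewhere. Insert each edge where it costs $C_e-2M$, as Lemma 7 allows. The bound follows from Lemma 6.

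For the lower bound, take a list of cost $c^*$. Its gadgets are ranked one after another in the order $1,\dots,n$. Otherwise it would violate a pair from two different gadgets, and so cost at least $nN^2+M^2$. But each gadget weighs less than $6M$, so ranking the gadgets in order, each as $c\,a\,d\,b$, with the edges anywhere, costs less than

$$nN^2+12mnM+2m^2<nN^2+M^2.$$

Let $S$ be the set of vertices with open gadgets, and let $q$ be the number of edges with no endpoint in $S$. Adding one endpoint of each such edge to $S$ gives a vertex cover, so $|S|+q\ge\mathrm{vc}(G)$. By Lemmas 6 and 7,

$$c^*\ \ge\ B+N|S|+2Mq\ \ge\ B+N\cdot\mathrm{vc}(G).$$

Thus $\mathrm{vc}(G)\le t$ if and only if $c^*\le B+N(t+1)-1$. All weights are polynomially bounded, so Lemma 5 turns this, in polynomial time, into a question about $SK$ for three split lists. $\Box$
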